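# Asymptotic Laws of Cross-Validated Optimism for Tensor Regression Models with Applications to Rank Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine what $K$-fold cross-validation estimates in low-rank CP regression when the factors are refitted on every fold. The design is Gaussian, the side lengths of the tensor sum to $d$, and $n/d\to\infty$ arbitrarily slowly. There are three regimes. For $1\ll K\ll d$, cross-validation recovers the optimism of the fit. For $K\asymp d$ and one surplus rank, it converges to an explicit non-degenerate functional of a Poisson process. For $K\gg d$, including exact leave-one-out, it misses an explicit fraction of the optimism of every surplus rank. As a consequence, leave-one-out selects the true rank for tensors of order three, but selects the largest rank offered for cubical tensors of order four or higher. It is also inconsistent for the prediction error itself when $n/d$ is a large constant. The critical law rests on a Poisson limit theorem for the best local minima of the training loss.

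## 1 Introduction

Choosing a model for prediction requires an estimate of its optimism, the amount by which training error understates test error (Efron, 2004). In the "Random-X" setting (Rosset and Tibshirani, 2020), the usual estimate comes from cross-validation. For convex estimators in high dimensions, theory favors many folds. Leave-one-out is consistent (Rahnama Rad et al., 2020), and $K$ folds leave a bias of order $1/K$ (arXiv:2612.22189; see arXiv:2612.41595 for variances). Leave-one-out also tracks gradient descent on least squares (Patil et al., 2024).

Much less is understood when the estimator searches among distant solutions. Breiman and Spector (1992) and Breiman (1996) observed that leave-one-out can do worse than ten folds in subset selection. Nachum et al. (2025) proved worst-case lower bounds on the error of cross-validation that grow with $K$. In the "Fixed-X" setting, jumps of the estimator add *search degrees of freedom* to its divergence (Tibshirani, 2015; Mikkelsen and Hansen, 2018).

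Shi, Chi and Luo (2026) proposed selecting the rank of a tensor regression by its optimism. They computed the optimism with the factors treated as fixed features, estimated it in applications by holding out data, and argued that the corrected risk agrees with cross-validation up to $o_p(1)$. That accuracy cannot separate ranks above the true one, since they share the same limiting risk. The question left open is whether resampling measures the optimism of the fitted tensor at the scale on which ranks differ.

This paper answers that question. The answer depends on the number of folds, with a transition at $K\asymp d$. Above the transition, cross-validation sees the divergence of the fit and none of its search cost. From order four on, the search cost of a surplus rank in a cubical tensor is more than half of its total cost, so every surplus rank appears to help. This is stronger than the failure found by Shao (1993), where leave-one-out overfits with probability strictly between zero and one.

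The rank-one constant in our formulas is due to Subag (2023) and Chen and Mourrat (2026); see also Dartois and McKenna (2024) and Bates and Sohn (2025). Poisson statistics for the extreme critical values of the pure spherical spin glass were proved by Subag and Zeitouni (2017) using moments. Our training loss is not a Gaussian field, and we use a reversibility argument instead. It is related to the invariance arguments of Ruzmaikina and Aizenman (2005) and Biskup and Louidor (2016).

Section 2 fixes the setting and Section 3 states the main results. Section 4 describes the training loss near its minimum. Section 5 evaluates the constants, and Section 6 discusses limitations. Proofs are in the Supplementary Material.

## 2 Preliminaries

### 2.1 Notation

Tensors lie in $\mathbb R^{I_1\times\cdots\times I_M}$, and $d=\sum_m I_m$. Inner products and norms are Euclidean (Frobenius) unless marked. We write $B_{(m)}$ for the mode-$m$ matricization and $\Pi_T$ for the orthogonal projection on $T$. For $v=v_1\circ\cdots\circ v_M$, the tensors $v[p_m]$ and $v[p_m,p_l]$ are obtained by replacing the indicated factors. The Gaussian width of a set $S$ is $w(S)=\mathbb E\sup_{u\in S}\langle z,u\rangle$, with $z$ standard Gaussian. Constants $c,C>0$ do not depend on $d,n,K$. "With high probability" means with probability tending to one.

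### 2.2 Tensor Regression

We observe $y_i=\langle X_i,B^*\rangle+\epsilon_i$ for $i\le n$. The entries of the $X_i$ are independent $N(0,1)$, and the $\epsilon_i$ are $N(0,\sigma^2)$, independent of each other and of the design. Let $\mathcal K_r$ be the closure of the set of tensors of CP rank at most $r$. The estimator $\hat B_r$ is any global minimizer of the residual sum of squares over $\mathcal K_r$. Taking the closure only serves to make minimizers exist.

### 2.3 Optimism and Cross-Validation

Let $\mathrm{Train}(r)$ be the mean squared residual of $\hat B_r$, and let $\mathrm{Test}(r)=\sigma^2+\|\hat B_r-B^*\|^2$. Split the sample into $K\ge2$ folds $F_j$ of equal size, and let $\hat B_r^{(-j)}$ be the global fit without fold $j$. Define

$$
\mathrm{CV}_K(r)=\frac1n\sum_{j=1}^K\sum_{i\in F_j}\big(y_i-\langle X_i,\hat B_r^{(-j)}\rangle\big)^2,\qquad
\mathrm{df}_K(r)=\frac{n}{2\sigma^2}\big(\mathrm{CV}_K(r)-\mathrm{Train}(r)\big).
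$$

Thus $\mathrm{df}_K$ is the cross-validated optimism, measured in degrees of freedom. Leave-one-out is the case $K=n$.

## 3 CP Regression

**Assumption 3.1.** The order $M\ge3$ and the true rank $R\ge0$ are fixed. As $d\to\infty$, each $I_m/d$ has a positive limit and $n/d\to\infty$. Moreover $B^*=\sum_{j\le R}w_j\,b^j_1\circ\cdots\circ b^j_M$ with unit factors, each matrix $[b_m^1,\dots,b_m^R]$ has smallest singular value at least $c_0>0$, and $w_{\min}=\min_jw_j\gg\sigma\sqrt{d/n}$.

Two constants of order $\sqrt d$ govern the results. Let $a_m(b)$ be the positive root of $a(a+b)=I_m$, and set

$$
\varphi(\tau)=\tau(1+\tau)\log(1+1/\tau)-\tau=\int_0^1\frac{\tau(1-s)}{\tau+s}\,ds .
$$

This function is concave and increases from $0$ to $1/2$, while $a_m(b)/b$ decreases from $\infty$ to $0$ on $b>0$. Hence there is a unique $\lambda>0$ with

$$
\sum_m\varphi(\tau_m)=1,\qquad\text{where } a_m=a_m(\lambda),\quad\tau_m=a_m/\lambda. \tag{1}
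$$

For a fixed target rank $r=R+k$ with $k\ge0$, put

$$
E_\star=\lambda+\sum_ma_m,\qquad D_r=Rd+kE_\star^2 .
$$

We first identify the quantity that cross-validation is meant to estimate.

**Proposition 3.1.** (Optimism of the Fitted Tensor) Under Assumption 3.1,

$$
\mathrm{Train}(r)=\frac{\|\epsilon\|^2}{n}-\sigma^2\,\frac{D_r+o_p(d)}{n},\qquad \mathrm{Test}(r)=\sigma^2+\sigma^2\,\frac{D_r+o_p(d)}n .
$$

Apart from a centered term common to all ranks, the optimism is therefore $2\sigma^2D_r/n$.

**Theorem 3.1.** (Few Folds) Under Assumption 3.1, if $K/d\to0$, then

$$
\mathrm{df}_K(r)=\Big(1+\frac1{2(K-1)}\Big)D_r+o_p(d).
$$

**Theorem 3.2.** (Many Folds and Leave-One-Out) Under Assumption 3.1, if $K/d\to\infty$, then

$$
\mathrm{df}_K(r)=D_r-k\lambda E_\star+o_p(d).
$$

For the transition, let $\xi_1>\xi_2>\cdots$ be a Poisson process with intensity $e^{-x}dx$, and let the $\zeta_\alpha$ be independent standard normals, independent of $\xi$. For $\nu>0$ define

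$$
\alpha^*=\arg\max_\alpha(\xi_\alpha+\nu\zeta_\alpha),\qquad \Theta_\nu=\nu^{-1}\,\mathbb E[\zeta_{\alpha^*}\mid\xi].
$$

**Theorem 3.3.** (Critical Number of Folds) Under Assumption 3.1, if $\lambda^2/K\to\nu^2\in(0,\infty)$, then $\mathrm{df}_K(R)=D_R+o_p(d)$ and

$$
\frac{\mathrm{df}_K(R+1)-D_{R+1}}{\lambda E_\star}\ \Longrightarrow\ \Theta_\nu-1 .
$$

The variable $\Theta_\nu$ is nonnegative, has mean one, and has zero in its support.

The limit law depends on the problem only through $\nu$. Passing to subsequences in the three theorems shows that **$\mathrm{df}_K(R+1)/D_{R+1}\to1$ in probability if and only if $K\to\infty$ and $K/d\to0$.**

**Corollary 3.1.** (Rank Selection) Under Assumption 3.1, fix $R_{\max}>R$ and let $\hat r$ minimize $\mathrm{CV}_K(r)$ over $r\le R_{\max}$. With high probability:

1. If $K/d\to0$, then $\hat r=R$.
2. If $K/d\to\infty$, then $\hat r=R$ when $\lim E_\star/\lambda>2$, and $\hat r=R_{\max}$ when $\lim E_\star/\lambda<2$.

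In part 2, the first case holds for every format of order three. The second holds for $I_1=\cdots=I_M$ and every $M\ge4$.

**Corollary 3.2.** (Proportional Regime) Fix $k\ge1$ and $\varepsilon>0$. There is $\alpha_0$ with the following property. If $n/d\to\alpha\in[\alpha_0,\infty)$ and the rest of Assumption 3.1 holds, then for large $d$, with probability at least $1-\varepsilon$,

$$
\mathrm{Test}(r)-\mathrm{CV}_n(r)\ge\sigma^2k\lambda E_\star/n .
$$

The right side tends to a positive constant.

*Remark 3.1.* These errors are not a bias. Leave-one-out is exactly unbiased for the expected test error at sample size $n-1$, and $\mathbb E\Theta_\nu=1$. With many folds, however, a refit moves to a distant local minimum only when two minima are nearly tied. A typical data set has no such tie.

## 4 The Training Loss Near Its Minimum

From here on, Assumption 3.1 holds and $\sigma=1$. We begin with two lemmas on a standard Gaussian tensor $Z$.

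Let $U_m$ be an orthonormal frame for the span of $b_m^1,\dots,b_m^R$, and let $V_m$ range over orthonormal $k$-frames orthogonal to it. We identify frames with their spans when convenient. For a unit core $G\in\mathbb R^{r\times\cdots\times r}$, write $G\cdot V=G\times_1[U_1\,V_1]\cdots\times_M[U_M\,V_M]$. Let $\rho_m$ be the Gram matrix of the last $k$ rows of $G_{(m)}$.

**Lemma 4.1.** (Correlation of Noise with a Tucker Core) Uniformly in $G$,

$$
\max_V\,\langle Z,G\cdot V\rangle\le\sqrt k\,\lambda+\sum_ma_m\operatorname{tr}\rho_m^{1/2}+o_p(\sqrt d).
$$

Since $\operatorname{tr}\rho_m\le1$, the main term is at most $\sqrt kE_\star$. For $k\ge1$, equality requires $\rho_m=I/k$ for every $m$.

Given any deterministic tolerance $o(\sqrt d)$, call a unit rank-one tensor $v$ a *peak* if $\langle Z,v\rangle\ge E_\star-o(\sqrt d)$. Define the symmetric operator $W(v)$ on $\bigoplus_mv_m^\perp$ by $\langle p,W(v)p\rangle=2\sum_{m<l}\langle Z,v[p_m,p_l]\rangle$.

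**Lemma 4.2.** (Peaks) With high probability, and uniformly over peaks:

(a) There are $k$ mutually orthogonal peaks in $\bigotimes_mU_m^\perp$, for a suitable tolerance.

(b) The spectrum of $I-W(v)/E_\star$ lies in $[c,C]$, and its inverse has trace $E_\star(E_\star-\lambda)+o(d)$.

(c) The inner product of two peaks is $o(1)$ or $1-o(1)$.

The next lemma excludes degenerate CP decompositions. Write $\mathbb I_r=\sum_{j\le r}e_j\circ\cdots\circ e_j$.

**Lemma 4.3.** (Rigidity of CP Decompositions)

(a) Let $G\in\mathbb R^{k\times\cdots\times k}$ satisfy $G_{(m)}G_{(m)}^{\mathsf T}=I$ for all $m$. If $\mathbb I_R\oplus G\in\mathcal K_{R+k}$, then $G$ is a sum of $k$ rank-one tensors with orthonormal factors in every mode.

(b) Let $B_0$ be a sum of $r$ rank-one terms of norm at least $t$, whose normalized factor matrices have singular values bounded below. Every $B\in\mathcal K_r$ with $\|B-B_0\|\le ct$ is a sum of $r$ rank-one terms, each within $C\|B-B_0\|$ of the corresponding term of $B_0$.

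We now return to regression. Let $X$ be the design matrix, $\mathcal A=X(\mathcal K_r-B^*)\subset\mathbb R^n$, and $L(\mu)=\|\epsilon-\mu\|^2$. Let $\hat\mu$ minimize $L$ on $\mathcal A$. Call $\mu\in\mathcal A$ *near-optimal* if $L(\mu)\le L(\hat\mu)+\sqrt d$, and call it a *valley* if it is also a local minimizer. Let $\mathcal C$ be the cone of tensors whose multilinear ranks are bounded by a sufficiently large constant depending on $M,r$.

Let $\mathcal T_0$ be the span of the tensors $(b_1^j\circ\cdots\circ b_M^j)[p_m]$ with $p_m\perp U_m$. Its dimension is $Rd-O(1)$. Put $\mu_0=\Pi_{X\mathcal T_0}\epsilon$.

**Proposition 4.1.** (Valleys) With high probability, the following hold uniformly.

(a) If $\mu=X(B-B^*)$ is near-optimal, then $n\|B-B^*\|^2$, $\|\mu\|^2$ and $\langle\epsilon,\mu\rangle$ all equal $D_r+o(d)$.

(b) Each valley $\mu$ has a subspace $T\subset X\mathcal C$, an operator $cI\preceq H\preceq CI$ on $T$, and a chart $\iota:\{x\in T:\|x\|\le c\sqrt d\}\to\mathcal A$. The chart covers all points of $\mathcal A$ within $c'\sqrt d$ of $\mu$, and

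$$
\iota(x)-\mu-x\in X\mathcal C,\qquad\|\iota(x)-\mu-x\|\le C\|x\|^2/\sqrt d,
$$

$$
L(\iota(x))-L(\mu)=\langle x,Hx\rangle+\big(O(\|x\|/\sqrt d)+o(1)\big)\|x\|^2\ \ge\ c'\|x\|^2,
$$

$$
\operatorname{tr}H^{-1}=D_r-k\lambda E_\star+o(d).
$$

(c) Distinct valleys are at least $c'\sqrt d$ apart. Every near-optimal point lies in the chart of a valley.

(d) If $k=0$, there is one valley. If $k=1$, the valleys satisfy $\langle\mu_\alpha-\mu_0,\mu_\beta-\mu_0\rangle=E_\star^2\mathbf 1\{\alpha=\beta\}+o(d)$.

Deleting a fold can change the ranking of valleys whose losses differ by $O(1)$, so we need information at that finer scale. Set $S_\gamma=\{\mu-\hat\mu:\mu\in\mathcal A,\ L(\mu)\le L(\hat\mu)+\gamma\}$.

**Lemma 4.4.** (Width of Sublevel Sets) With high probability over $X$, we have $\mathbb E[w(S_\gamma)\mid X]\le C\sqrt{\gamma d}$ for every $\gamma>0$. Also $\sup_{\gamma\ge1}w(S_\gamma)/\sqrt{\gamma d}=O_p(1)$.

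**Theorem 4.1.** (Poisson Law of the Best Local Minima) Let $k=1$, and list the valleys $\mu_1,\mu_2,\dots$ by increasing loss. The spacings $L(\mu_{j+1})-L(\mu_j)$ converge jointly to independent exponential variables with rates $j\theta$, where $\theta=\lim\lambda/(2E_\star)$.

## 5 Numerical Values

The table evaluates (1) for $I_1=\cdots=I_M=I$. It contains no simulations. The last two columns give the effect of one surplus rank, in units of $\sigma^2I/n$.

| Order $M$ | $\lambda^2/I$ | Share missed, $\lambda/E_\star$ | Change in test error | Change in leave-one-out error |
|---|---|---|---|---|
| 3 | 1.17 | 38% | +8.24 | +2.02 |
| 4 | 3.31 | 51% | +12.87 | −0.18 |
| 5 | 5.89 | 57% | +17.82 | −2.67 |
| 6 | 8.77 | 62% | +23.02 | −5.40 |

The transition occurs near $K=\lambda^2$, whatever the sample size. For a $10\times10\times10$ tensor this is about 12, so the asymptotics suggest that ordinary choices of $K$ can already be critical.

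## 6 Discussion

Cross-validation measures the optimism of an over-ranked tensor fit when the number of folds grows, but more slowly than the side lengths. Exact refitting and global optimization do not rescue leave-one-out. The selection failure starts at order four, which is the order of the convolution kernels compressed by Shi et al. (2026), although our theorems do not cover networks.

The results concern global minimizers under isotropic Gaussian design, with $n/d$ large. The critical law is proved for one surplus rank. Its form for several surplus ranks, and the corresponding results for alternating least squares, remain open.

## References

- Ajanki, O., Erdős, L. and Krüger, T. (2017). Universality for general Wigner-type matrices. *Probab. Theory Related Fields*.
- Auffinger, A., Ben Arous, G. and Černý, J. (2013). Random matrices and complexity of spin glasses. *Comm. Pure Appl. Math.*
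- Azaïs, J.-M. and Wschebor, M. (2009). *Level Sets and Extrema of Random Processes and Fields*.
- Bates, E. and Sohn, Y. (2025). Balanced multi-species spin glasses. arXiv:2507.06522.
- Biskup, M. and Louidor, O. (2016). Extreme local extrema of two-dimensional discrete Gaussian free field. *Comm. Math. Phys.*
- Breiman, L. (1996). Heuristics of instability and stabilization in model selection. *Ann. Statist.*
- Breiman, L. and Spector, P. (1992). Submodel selection and evaluation in regression: the X-random case. *Int. Stat. Rev.*
- Chen, H.-B. and Mourrat, J.-C. (2026). Free energy of non-convex multi-species spherical spin glasses. arXiv:2609.32710.
- Dartois, S. and McKenna, B. (2024). Injective norm of real and complex random tensors I. arXiv:2404.03627.
- Efron, B. (2004). The estimation of prediction error. *J. Amer. Statist. Assoc.*
- Huang, B. and Sellke, M. (2023). A constructive proof of the spherical Parisi formula. Preprint.
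- Jelisiejew, J., Landsberg, J. M. and Pal, A. (2024). Concise tensors of minimal border rank. *Math. Ann.*
- Kallenberg, O. (2005). *Probabilistic Symmetries and Invariance Principles*.
- Mikkelsen, F. R. and Hansen, N. R. (2018). Degrees of freedom for piecewise Lipschitz estimators. *Ann. Inst. H. Poincaré Probab. Statist.*
- Nachum, I., Urbanke, R. and Weinberger, T. (2025). The structure of cross-validation error. arXiv:2511.03554.
- Paouris, G. and Valettas, P. (2018). A Gaussian small deviation inequality for convex functions. *Ann. Probab.*
- Patil, P., Wu, Y. and Tibshirani, R. J. (2024). Failures and successes of cross-validation for early-stopped gradient descent. arXiv:2402.16793.
- Rahnama Rad, K., Zhou, W. and Maleki, A. (2020). Error bounds in estimating the out-of-sample prediction error using leave-one-out cross validation in high-dimensions. *AISTATS*.
- Rauhut, H., Schneider, R. and Stojanac, Ž. (2017). Low rank tensor recovery via iterative hard thresholding. *Linear Algebra Appl.*
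- Rosset, S. and Tibshirani, R. J. (2020). From Fixed-X to Random-X regression. *J. Amer. Statist. Assoc.*
- Ruzmaikina, A. and Aizenman, M. (2005). Characterization of invariant measures at the leading edge for competing particle systems. *Ann. Probab.*
- Shao, J. (1993). Linear model selection by cross-validation. *J. Amer. Statist. Assoc.*
- Shi, H., Chi, E. C. and Luo, H. (2026). Asymptotic optimism for tensor regression models with applications to neural network compression. arXiv:2603.26048.
- Stojnic, M. (2013). Lifting/lowering Hopfield models ground state energies. Preprint.
- Subag, E. (2023). TAP approach for multispecies spherical spin glasses II. *Ann. Probab.*; arXiv:2111.07134.
- Subag, E. and Zeitouni, O. (2017). The extremal process of critical points of the pure p-spin spherical spin glass model. *Probab. Theory Related Fields*.
- Talagrand, M. (2003). *Spin Glasses: A Challenge for Mathematicians*.
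- Tibshirani, R. J. (2015). Degrees of freedom and model search. *Statist. Sinica*.
- Vershynin, R. (2018). *High-Dimensional Probability*.
- *A stability theory of cross-validation: bias and variance in high dimensions*. arXiv:2612.22189.
- *The variance of cross-validation in the proportional regime: exact laws and critical learners*. arXiv:2612.41595.

---

# Supplementary Material

## A Proofs and Technical Details

We first record three inputs.

**The rank-one maximum.** Theorem 1 of Subag (2023), made unconditional by Theorem 1.1 of Chen and Mourrat (2026), gives

$$
\mathbb E\max_{v\text{ unit rank-one}}\langle Z,v\rangle=E_\star+o(\sqrt d). \tag{2}
$$

Subag's equations become (1) on setting his overlaps to $\lambda/(\lambda+a_m)$. Changing the $I_m$ by $O(1)$ does not affect (2).

**A strict inequality.** Jensen's inequality for the density $2(1-s)$ gives $\varphi(\tau)\ge\tau/(2\tau+2/3)>\tau/(2\tau+1)$. By (1),

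$$
\sum_m\frac{a_m}{2a_m+\lambda}=\sum_m\frac{a_m^2}{a_m^2+I_m}\le1-c. \tag{3}
$$

**Restricted isometry.** In the regression we take $Z=X^{\mathsf T}\epsilon/\|\epsilon\|$, which is exactly standard Gaussian. The unit sphere of $\mathcal C$ has width $O(\sqrt d)$, by the covering bound of Rauhut et al. (2017). Gordon's theorem, polarization and Gaussian concentration then give, with probability $1-Ce^{-cd}$ and for all $h,h'\in\mathcal C$,

$$
\Big|\frac{\langle Xh,Xh'\rangle}n-\langle h,h'\rangle\Big|\le C\sqrt{\frac dn}\,\|h\|\|h'\|,\quad|\langle Z,h\rangle|\le C\sqrt d\,\|h\|,\quad\big|\|\epsilon\|-\sqrt n\big|\le\sqrt d. \tag{4}
$$

Put $\|z\|_*=\sup\{\langle z,u\rangle:u\in X\mathcal C,\ \|u\|\le1\}$. By (4), $\|\epsilon\|_*\le C\sqrt d$. This seminorm is 1-Lipschitz, so with high probability over $X$,

$$
\mathbb E_z\|z\|_*^2\le Cd. \tag{5}
$$

### A.1 Proof of Lemma 4.1

The case $k=0$ is immediate, so let $k\ge1$. For a $k\times k$ matrix $Q$, let $Q^{[m]}$ act on cores as $0\oplus Q$ in mode $m$. Then $\|Q^{[m]}G\|^2=\operatorname{tr}(Q\rho_mQ^*)$.

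Call $G$ generic if every $\rho_m$ is invertible and $(\Omega_m)\mapsto\sum_m\Omega_m^{[m]}G$ is injective on skew-symmetric tuples. These are Zariski-open conditions, and a diagonal core satisfies them. By a finite net and the bound on $Z$ in (4), it suffices to treat one fixed generic $G$.

We count local maxima, following Auffinger et al. (2013). Complete each $[U_m\,V_m]$ to a basis, and call the added $n_m=I_m-r$ indices *outer*. Let $\mathcal B_V$ be an event of probability at most $p$, determined by the entries of $Z$ with at least two outer indices. Let $\mathcal N$ count the local maxima of $V\mapsto\langle Z,G\cdot V\rangle$ that have value at least $u=O(\sqrt d)$ and satisfy $\mathcal B_V$. We prove

$$
\mathbb E\mathcal N\le\sqrt p\,\exp\Big\{\frac{k\lambda^2}2-\frac12\Big(u-\sum_ma_m\operatorname{tr}\rho_m^{1/2}\Big)_+^2+o(d)\Big\}. \tag{6}
$$

Taking $p=1$ gives the lemma.

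*Step 1: Kac–Rice.* Let $g$ be the block of $Z$ with no outer index. The tangent directions at $V$ are rotations within the frames and outer displacements $Y_m\in\mathbb R^{n_m\times k}$.

The rotational gradient is a nondegenerate linear function of $g$. The outer gradient in mode $m$ has independent $N(0,\rho_m)$ rows, and uses entries with one outer index. Along the curves $(V_m+Y_m)(I+Y_m^{\mathsf T}Y_m)^{-1/2}$, the outer block of the negative Hessian is

$$
A(Y)=\sum_m\langle g,(Y_m^{\mathsf T}Y_m)^{[m]}G\rangle-2\mathcal W(Y).
$$

Here $\mathcal W$ is a sum over $m<l$ of Gaussian bilinear forms in $(Y_m,Y_l)$. It uses entries with two outer indices, and

$$
\mathbb E\,\mathcal W(Y)\mathcal W(Y')=\sum_{m<l}\langle G,(Y_m^{\mathsf T}Y'_m)^{[m]}(Y_l^{\mathsf T}Y_l')^{[l]}G\rangle. \tag{7}
$$

At a local maximum, Fischer's inequality bounds the absolute Hessian determinant by $(C\|g\|)^{O(1)}\det A$. The $m$-th Stiefel manifold has volume $d^{O(1)}(2\pi e/n_m)^{kn_m/2}$. The Kac–Rice formula (Azaïs and Wschebor, 2009, Chapter 6) yields

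$$
\mathbb E\mathcal N\le d^{O(1)}\prod_m\frac{(e/n_m)^{kn_m/2}}{(\det\rho_m)^{n_m/2}}\ \mathbb E'\big[\|g\|^{O(1)}\det A;\ A\succ0,\ \langle g,G\rangle\ge u,\ \mathcal B_V\big]. \tag{8}
$$

Under $\mathbb E'$, which conditions on a zero gradient, $g$ is standard Gaussian on a subspace. It is independent of $(\mathcal W,\mathcal B_V)$.

*Step 2: the determinant.* Put $N_m=a_m\rho_m^{-1/2}$ and $F=\sum_mN_m^{[m]}G$. Write $(\det A)^{-1/2}$ as a Gaussian integral, and substitute $Y_m=\Gamma_m(N_m/n_m)^{1/2}$ with $\Gamma_m$ standard Gaussian:

$$
(\det A)^{-1/2}=\prod_m\det(N_m/n_m)^{n_m/2}\ \mathbb E_\Gamma\exp\Big\{\tfrac12\sum_m\|\Gamma_m\|^2-\tfrac12A(Y)\Big\}.
$$

In the polar decomposition $\Gamma_m=O_mS_m$, the frame $O_m$ is uniform and independent of $S_m$. Also $\mathbb ES_m=\kappa_m\sqrt{n_m}\,I$, with $\kappa_m\le1$ and $\kappa_m\to1$. Jensen's inequality given $O$ shows that

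$$
\det A\le\prod_m\det(N_m/n_m)^{-n_m}e^{-kn_m}\cdot e^{\langle g,F\rangle}\,\Xi^{-2},\qquad\Xi=\mathbb E_O\exp\mathcal W\big((\kappa_mO_mN_m^{1/2})_m\big). \tag{9}
$$

By (7), $\mathbb E\Xi=e^{s/2}$, where $s=\frac12\|F\|^2-\frac k2\sum_ma_m^2+o(d)$.

*Step 3: negative moments of $\Xi$.* For $m\ne l$ we claim

$$
\big|\langle G,(\rho_m^{-1/4}Q\rho_m^{-1/4})^{[m]}(\rho_l^{-1/4}Q'\rho_l^{-1/4})^{[l]}G\rangle\big|\le\|Q\|\|Q'\|.
$$

Replace the two matrices by $\rho_m^{-z/2}Q\rho_m^{-(1-z)/2}$ and $\rho_l^{-(1-z)/2}Q'\rho_l^{-z/2}$. They act in different modes, so they commute. When $\operatorname{Re}z=0$, the first matrix and the adjoint of the second send $G$ to tensors of norms $\|Q\|$ and $\|Q'\|$. When $\operatorname{Re}z=1$, the same holds with the adjoint on the first matrix. Cauchy–Schwarz and the three-lines theorem give the claim at $z=1/2$.

Let $Q_m=O_m^{\mathsf T}O'_m$ for an independent copy $O'$. Let $\Sigma$ be the covariance (7) of the two corresponding exponents in $\Xi$. The claim, followed by Cauchy–Schwarz and (3), gives

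$$
|\Sigma|\le\sum_{m<l}a_ma_l\|Q_m\|\|Q_l\|\le\frac{1-c}2\sum_mI_m\|Q_m\|^2 .
$$

The $Q_m$ are independent, with densities at most

$$
Cn_m^{k^2/2}\det(I-Q^{\mathsf T}Q)^{(n_m-2k-1)/2}\le Cn_m^{k^2/2}e^{-(n_m-2k-1)\|Q\|^2/2}.
$$

Hence $\mathbb E(1+|\Sigma|)e^{\Sigma}\le C$. It follows that $\mathbb E\Xi^2$ and $\mathbb E\|\nabla_Z\Xi\|^2$ are at most $Ce^s$.

We now use Talagrand's (2003) lower-tail argument. By the Paley–Zygmund and Markov inequalities, the set $\mathcal S=\{\Xi\ge e^{s/2}/2,\ \|\nabla\log\Xi\|\le C\}$ has probability at least $c$. Since $\log\Xi$ is convex in $Z$,

$$
\log\Xi\ge s/2-\log2-C\operatorname{dist}(Z,\mathcal S).
$$

Gaussian isoperimetry gives $\mathbb E\Xi^{-4}\le Ce^{-2s}$. Therefore $\mathbb E[\Xi^{-2};\mathcal B_V]\le C\sqrt p\,e^{-s}$.

*Step 4: conclusion.* Chernoff's bound gives

$$
\mathbb E'\big[\|g\|^{O(1)}e^{\langle g,F\rangle};\langle g,G\rangle\ge u\big]\le d^{O(1)}\exp\{\tfrac12\|F\|^2-\tfrac12(u-\langle F,G\rangle)_+^2\},
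$$

and $\langle F,G\rangle=\sum_ma_m\operatorname{tr}\rho_m^{1/2}$. Insert this and (9) into (8). The factors $\det\rho_m$ and the terms $\|F\|^2$ cancel. Up to $o(d)$, the part of the exponent not involving $u$ is

$$
\frac k2\sum_m\Big(a_m^2-I_m+I_m\log\frac{I_m}{a_m^2}\Big)=\frac{k\lambda^2}2\sum_m\varphi(\tau_m)=\frac{k\lambda^2}2 .
$$

This proves (6). ∎

### A.2 Proof of Lemma 4.2

We use (6) with $R=0$, $k=1$ and $G=1$.

*Part (a).* Restrict $Z$ to fixed subspaces of bounded codimension, and let $F$ be its rank-one maximum. By (6), $\mathbb P(F>E_\star+s\sqrt d)\le e^{-csd}$ for each fixed $s>0$ and large $d$. By (2), the median of $F$ is $E_\star+o(\sqrt d)$.

As in Paouris and Valettas (2018), Ehrhard's inequality makes the Gaussian quantile of $\mathbb P(F\le t)$ concave in $t$. That quantile is zero at the median and at least $c\sqrt{sd}$ at $E_\star+s\sqrt d$. For $\varepsilon>2s$, concavity gives

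$$
\mathbb P(F\le E_\star-\varepsilon\sqrt d)\le e^{-c\varepsilon^2d/s}.
$$

Since $s$ is arbitrary, we may take a union bound over an $\varepsilon$-net, of size $e^{C_\varepsilon d}$, of the subspaces of $U_1^\perp$ of codimension less than $k$. Every such subspace therefore carries a peak whose other factors lie in the $U_m^\perp$. Choose $k$ peaks successively, with orthogonal first factors.

For (b) and (c), we first prove two estimates at a fixed $v$.

*The Hessian edge.* Let $\Lambda(b)=b+\sum_ma_m(b)$. This function is strictly convex, $\Lambda(\lambda)=E_\star$, and $\Lambda'(\lambda)\ge c$ by (3). Fix block norms $\|p_m\|=s_m$ with $\sum s_m^2=1$. We have $1-tt'\le(1-t)+(1-t')$ on $[-1,1]^2$, so the Sudakov–Fernique inequality gives, for every $b$,

$$
\mathbb E\max_p\langle p,W(v)p\rangle\le2\sum_ms_m\sqrt{(1-s_m^2)I_m}\le\sum_m\big(a_m(b)+bs_m^2\big)=\Lambda(b).
$$

Take $b$ slightly below $\lambda$ and use a finite net over $(s_m)$. Then $\lambda_{\max}(W(v))\le(1-c)E_\star$, except with probability $e^{-c'd}$.

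*Points at intermediate overlap.* We compare on bands, as in Huang and Sellke (2023), using the exponential form of Slepian's inequality (Stojnic, 2013). Let $v'_m=q_mv_m+\sqrt{1-q_m^2}\,y_m$, with unit $y_m\perp v_m$. Put $x_m=q_m^2$ and $\pi=\prod_mq_m$, and assume $0<|\pi|<1$. Let $H_q(y)$ collect the terms of $\langle Z,v'\rangle$ that contain at least two of the $y_m$.

The covariance of $H_q$ is a multilinear polynomial $P(t)$ in $t_m=\langle y_m,y'_m\rangle$, with nonnegative coefficients. It satisfies

$$
P(\mathbf 1)=1-\pi^2-\pi^2\sum_m(1/x_m-1),\qquad\omega_m:=\partial_mP(\mathbf 1)=(1-x_m)(1-\pi^2/x_m).
$$

The inequality for $1-tt'$ above gives $P(t)+\sum_m\omega_m-P(\mathbf 1)\ge\sum_m\omega_mt_m$. Add to $H_q$ an independent normal variable of variance $\sum\omega_m-P(\mathbf 1)$. Slepian's inequality gives, for standard Gaussian $z_m\in\mathbb R^{I_m}$,

$$
\mathbb Ee^{\lambda\max H_q}\le e^{\lambda^2(P(\mathbf 1)-\sum\omega_m)/2}\prod_m\mathbb Ee^{\lambda\sqrt{\omega_m}\|z_m\|}.
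$$

For $t>0$, the arithmetic–geometric mean inequality gives $\mathbb Ee^{s\|z_m\|}\le e^{s^2(1+t)/2}(1+1/t)^{I_m/2}$. Choose $t=\tau_m/(1-x_m)$, taking a limit if $x_m=1$. Set

$$
\chi_m(x)=-\tau_m(1+\tau_m)\log\Big(1-\frac x{1+\tau_m}\Big),
$$

so that $\sum_m\chi_m(1)=E_\star/\lambda$ by (1). We obtain

$$
\frac2\lambda\mathbb E\max H_q\le\frac{2E_\star}\lambda-\sum_m\Big\{\chi_m(x_m)+\pi^2\big[\chi_m(1)+(1+\tau_m)(1/x_m-1)\big]\Big\}.
$$

The function $t\mapsto1/\chi_m(1/t)$ is a positive multiple of the logarithmic mean of $t$ and $t-1/(1+\tau_m)$, so it is strictly concave. Its tangent at $t=1$ shows that the square bracket is at least $\chi_m(1)^2/\chi_m(x_m)$, strictly if $x_m<1$. Each brace is therefore at least $2|\pi|\chi_m(1)$, and at least one is strictly larger.

By compactness, a net over $q$ and concentration, for each $\varepsilon>0$ we have, except with exponentially small probability,

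$$
\max_yH_q\le(1-|\pi|-c_\varepsilon)E_\star\quad\text{whenever }\varepsilon\le|\pi|\le1-\varepsilon. \tag{10}
$$

*Transfer to all peaks.* Let $\mathcal B_v$ be the failure of the edge bound or of (10). Apply (6) with $u=(1-s)E_\star$ and $s$ small. With high probability, no local maximum above $u$ satisfies $\mathcal B_v$.

At each such maximum the Hessian $W(v)-\langle Z,v\rangle I$ is at most $-c\sqrt d\,I$. Third derivatives are $O(\sqrt d)$ by (4), and the global maximum is $E_\star+o(\sqrt d)$. Given a peak, consider its connected component in the superlevel set at its own value. That component contains such a maximum, and quadratic decay confines it to a ball of radius $o(1)$. Thus every peak is within $o(1)$ of such a maximum.

The spectral bounds in (b) follow by continuity and (4). At a critical point, $\langle Z,v'\rangle=\pi\langle Z,v\rangle+H_q(y)$, so (10) excludes peaks with $\varepsilon\le|\pi|\le1-\varepsilon$. Values of $\pi$ near $-1$ are excluded by continuity. This proves (c).

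*The trace.* Let $f(x)=1/\max(1-x,c)$. For fixed $v$, the variable $\operatorname{tr}f(W(v)/E_\star)$ is $C$-Lipschitz in $Z$. It deviates from its mean by $\varepsilon d$ with probability at most $2e^{-c\varepsilon^2d^2}$. On (4) it is $Cd$-Lipschitz in $v$, so a net of size $e^{C_\varepsilon d}$ makes the concentration uniform.

The matrix $W(v)$ has zero diagonal blocks and independent standard Gaussian blocks above the diagonal. By the vector Dyson equation (Ajanki et al., 2017), the block traces of $(z-W(v))^{-1}$ are asymptotic to the solution of

$$
g_m\Big(z-\sum_{l\ne m}g_l\Big)=I_m .
$$

To the right of the spectrum, the $g_m$ are positive and decreasing. So $b=z-\sum g_m$ increases with $z$, while $g_m=a_m(b)$ and $z=\Lambda(b)$. Hence $b$ lies on the increasing branch of $\Lambda$, and $z=E_\star$ gives $b=\lambda$. The trace in (b) is $E_\star\sum_ma_m+o(d)$. ∎

### A.3 Proof of Lemma 4.3

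*Part (a).* We use the centroid of a tensor; see Jelisiejew et al. (2024). Let $T=\mathbb I_R\oplus G$. Call a tuple $(Y_m)$ of $r\times r$ matrices *balanced* if $Y_mT$, with $Y_m$ acting in mode $m$, does not depend on $m$.

The matricizations of $T$ have orthonormal rows, so $\|Y_mT\|=\|Y_m\|$. In particular, any one coordinate determines a balanced tuple. Also $\langle Y_mT,Y_lT\rangle=\langle Y_l^{\mathsf T}T,Y_m^{\mathsf T}T\rangle$ for $m\neq l$. Thus $\|Y_mT-Y_lT\|=\|Y_m^{\mathsf T}T-Y_l^{\mathsf T}T\|$, and the transpose of a balanced tuple is balanced. Balanced tuples commute, because

$$
Y_1Y_1'T=Y_1Y_2'T=Y_2'Y_3T=Y_3Y_1'T=Y_1'Y_1T .
$$

Now $T$ is a limit of tensors $\mathbb I_r\times_1A_1\cdots\times_MA_M$ with invertible $A_m$. For each of these, $\{(A_mDA_m^{-1})_m:D\text{ diagonal}\}$ is an $r$-dimensional algebra of balanced tuples with real spectra. A subsequential limit in the Grassmannian is an algebra $\mathfrak A$ with the same properties for $T$.

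The matrices in $\mathfrak A$ commute with their transposes and have real spectra, so they are symmetric. Each coordinate of $\mathfrak A$ is therefore the full diagonal algebra in some orthonormal basis. The minimal idempotents of $\mathfrak A$ are tuples $(u_m^ju_m^{j\mathsf T})_m$. They are balanced, so $T=\sum_j\pm u_1^j\circ\cdots\circ u_M^j$.

The tuple of projections on the last $k$ coordinates is also balanced. It commutes with $\mathfrak A$, so it is a sum of $k$ of these idempotents. This proves (a).

*Part (b).* Restrict to subspaces of dimension $2r$ that support $B$ and $B_0$. After a well-conditioned change of basis, $B_0=\sum_jt_j\,e_j\circ\cdots\circ e_j$ with $t_j\ge t$. In mode 1, divide coordinate $j$ by $t_j$ and the remaining coordinates by $t$. This sends $B$ to within $Cc$ of $\mathbb I_r$.

The set $\mathcal K_r$ is the closure of the $GL_{2r}^M$-orbit of $\mathbb I_r$. Orbits of algebraic actions are open in their closures, and the orbit map is open. So for small $c$, the tensor $B$ has an $r$-term decomposition with linearly independent factors, whose directions in modes $2,\dots,M$ are close to the $e_j$. Repeat the argument with mode 2. By Kruskal's uniqueness theorem the two decompositions agree, so the directions are close in all modes.

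Let $T_j$ be the span of the basis tensors with at most one index different from $j$. The difference between the $j$-th terms of $B$ and $B_0$ is an element of $T_j$, plus a remainder that is a small multiple of that element in norm. For $M\ge3$ the $T_j$ are mutually orthogonal, and the bound follows. ∎

### A.4 Proofs of Propositions 4.1 and 3.1

Work on (4) and the events of Lemmas 4.1 and 4.2. Write $h=\sqrt n(B-B^*)$, $\delta=E_\star/\sqrt n$ and $\Pi_0=\Pi_{\mathcal T_0}$. We may also assume $\|\Pi_0Z\|^2=Rd+o(d)$. By (4), a near-optimal $B$ has $\|h\|\le C\sqrt d$. For any $h\in\mathcal C$ of that size,

$$
\|\epsilon\|^2-L\big(X(B-B^*)\big)=2\langle Z,h\rangle-\|h\|^2+o(d). \tag{11}
$$

*Step 1: a good candidate.* Perturbing the true factors gives a rank-$R$ tensor

$$
B'=B^*+\Pi_0Z/\sqrt n+O(\delta^2/w_{\min}),
$$

and the remainder is $o(\delta)$. Add $\delta$ times the sum of the peaks from Lemma 4.2(a). For this tensor, (11) equals $D_r+o(d)$.

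*Step 2: splitting a near-optimal point.* Write $(B-B^*)_{(m)}$ in blocks $E_{ab}$, using the column and row spaces of $B^*_{(m)}$ and their complements. The leading block of $B_{(m)}$ has singular values at least $cw_{\min}$. Its Schur complement has rank at most $k$, so $E_{22}$ is within $O(\delta^2/w_{\min})=o(\delta)$ of a matrix of rank at most $k$. Choose $V_m$ to contain the column space of that matrix.

The blocks $E_{21}$, over all modes, make up $\Pi_0(B-B^*)$. With $\mathcal V=\bigotimes_m(U_m\oplus V_m)$, it follows that

$$
h=h_0+h_1+o(\sqrt d),\qquad h_0=\Pi_0h,\qquad h_1=\Pi_{\mathcal V}(h-h_0).
$$

The two projections commute, so $h_0\perp h_1$. Up to $o(d)$, expression (11) equals

$$
\|\Pi_0Z\|^2-\|h_0-\Pi_0Z\|^2+2\langle Z,h_1\rangle-\|h_1\|^2 .
$$

Lemma 4.1 gives $\|\Pi_{\mathcal V}Z\|^2\le kE_\star^2+o(d)$. Comparison with Step 1 forces

$$
h_0=\Pi_0Z+o(\sqrt d),\qquad h_1=\Pi_{\mathcal V}Z+o(\sqrt d),\qquad\|h_1\|^2=kE_\star^2+o(d). \tag{12}
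$$

This proves (a) and Proposition 3.1. It also gives $\Pi_{\mathcal V}h_0=\Pi_0h_1+o(\sqrt d)=o(\sqrt d)$.

*Step 3: the surplus components.* Let $k\ge1$, and take any sequence of outcomes and near-optimal points. Along a subsequence, the core of $h_1/\|h_1\|$ converges to some $G$. By Lemma 4.1 and (12), every $\rho_m$ equals $I/k$. In particular $G$ is supported on the last $k$ indices of each mode.

In each mode, map $b^j_m$ to $w_j^{-1/M}e_j$, map the columns of $V_m$ to $\delta^{-1/M}e_{R+1},\dots,\delta^{-1/M}e_r$, and map the orthogonal complement to zero. The product map has norm $O(1/\delta)$, and norm $o(1/\delta)$ on $\mathcal T_0$. So the image of $B$ converges to $\mathbb I_R\oplus\sqrt kG$, which therefore lies in $\mathcal K_r$.

Lemma 4.3(a) now gives, uniformly,

$$
h_1=E_\star\sum_{j=R+1}^rv^j+o(\sqrt d),
$$

where the $v^j$ have orthonormal factors in the $V_m$. By (12) and (2), each $v^j$ is a peak.

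Apply Lemma 4.3(b) at $B'+\delta\sum_jv^j$; this step also applies when $k=0$. We get $B=\sum_{j\le r}t_ju^j$ with unit rank-one $u^j$. For $j\le R$, the factors of $u^j$ are $b^j_m+o(1)$ and $t_j\gg\delta$. For $j>R$, we have $u^j=v^j+o(1)$ and $t_j=(1+o(1))\delta$.

*Step 4: the chart.* Let $B$ correspond to a valley. For $p=(s_j,p_m^j)$ with $p_m^j\perp u_m^j$ and $\|p\|\le c\delta$, put

$$
B(p)=\sum_j(t_j+s_j)\,(u_1^j+p_1^j/t_j)\circ\cdots\circ(u_M^j+p_M^j/t_j).
$$

By Lemma 4.3(b), this covers a neighborhood of $B$ in $\mathcal K_r$ of radius $c'\delta$. Its linear part $J$ satisfies $\|Jp\|\asymp\|p\|$, by the orthogonality in the proof of that lemma. Let $T$ be the range of $XJ$, and set $\iota(XJp)=X(B(p)-B^*)$. The remainder bound in (b) follows from (4).

Modulo the range of $J$, the quadratic part of $B(p)$ is $\sum_jq_j/t_j$, where $q_j=\sum_{m<l}u^j[p_m^j,p_l^j]$. Higher terms are $O(\|p\|^3/\delta^2)$. The residual $\epsilon-\mu$ is orthogonal to $T$. Hence (4) gives

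$$
\frac{L(\iota(XJp))-L(\mu)}n=\|Jp\|^2-2\sum_j\frac{\langle Z-h,q_j\rangle}{\sqrt n\,t_j}+\big(O(\|p\|/\delta)+o(1)\big)\|p\|^2 .
$$

The terms with $j\le R$ in the sum are negligible, because $t_j\gg\delta$.

For $j>R$, each term of $q_j$ keeps at least one factor $v_m^j+o(1)$, and has two factors almost orthogonal to those of $v^j$. So it is almost orthogonal to every $v^i$. Its projection on $\mathcal T_0$ lies in $\mathcal V$ up to $o(\|p\|^2)$, because the retained factor is orthogonal to $U_m$ up to $o(1)$. Since $\Pi_{\mathcal V}h_0=o(\sqrt d)$, we get $\langle h,q_j\rangle=o(\sqrt d)\|p\|^2$.

Since $M\ge3$, the tangent space of each surplus component is almost orthogonal to those of all other components. Up to a $(1+o(1))$-isometry, the quadratic form is therefore the identity on a space of dimension $Rd+O(1)$, in direct sum with the operators $I-W(u^j)/E_\star$ for $j>R$. Lemma 4.2(b) completes the proof of (b), after shrinking $c$.

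*Step 5: parts (c) and (d).* If two distinct valleys were within $c'\sqrt d$, each would have strictly larger loss than the other. Next, sublevel sets of $L$ on $\mathcal A$ are compact and semialgebraic. The component of a near-optimal point, at its own level, thus contains a valley. Quadratic growth confines the component to that valley's chart. This proves (c).

By (4), $\mu_0=X\Pi_0Z/\sqrt n+o(\sqrt d)$. If $k=0$, all valleys are within $o(\sqrt d)$ of $\mu_0$, so there is only one. If $k=1$, then $\mu_\alpha-\mu_0=\delta Xv_\alpha+o(\sqrt d)$ for peaks $v_\alpha$. Separation and Lemma 4.2(c) give (d). ∎

### A.5 Proof of Lemma 4.4

Fix $X$ satisfying (5) and the first bound in (4). Let $f(\epsilon)=\max_{\mu\in\mathcal A}(2\langle\epsilon,\mu\rangle-\|\mu\|^2)$. Since $0\in\mathcal A\subset X\mathcal C$, every maximizer has norm at most $2\|\epsilon\|_*$. Hence $\|\nabla f(\epsilon)\|\le4\|\epsilon\|_*$, and for $s\ge1$,

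$$
f(s\epsilon)-f(\epsilon)\le4(s^2-1)\|\epsilon\|_*^2 .
$$

Let $z$ be an independent standard Gaussian vector. Put $t=\gamma/d$ and $\epsilon'=(\epsilon+\sqrt tz)/\sqrt{1+t}$. Restricting the maximum to $\hat\mu+S_\gamma$ gives

$$
2\sqrt t\,w(S_\gamma)-\gamma\le\mathbb E_zf(\epsilon+\sqrt tz)-f(\epsilon)\le Ct\,(d+\|\epsilon\|_*^2)+e_t,
$$

where $e_t=\mathbb E_zf(\epsilon')-f(\epsilon)$. As $\mathbb Ee_t=0$, the first claim follows.

The Hermite expansion gives

$$
\mathbb Ee_t^2\le\mathbb E(f(\epsilon')-f(\epsilon))^2\le2\big(1-(1+t)^{-1/2}\big)\mathbb E\|\nabla f\|^2\le C\gamma .
$$

So $\mathbb P(e_t>s\gamma)\le C/(s^2\gamma)$. Sum this over $\gamma=1,2,4,\dots$ and use the monotonicity of $S_\gamma$. ∎

### A.6 Proof of Theorem 4.1

If $\hat\mu+S_\gamma$ contains a fixed number $J$ of valleys, Proposition 4.1(c) and Sudakov's inequality give $w(S_\gamma)\ge c\sqrt{d\log J}$. By Lemma 4.4, the number of valleys within any fixed gap of the minimum is tight.

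Set $x_\alpha=2\langle\epsilon,\mu_\alpha\rangle-\|\mu_\alpha\|^2-\|\mu_0\|^2$. These values decrease in $\alpha$ and have the required spacings. Take $t=1/(4E_\star^2)$ and an independent standard Gaussian $z$. Define

$$
\epsilon'=\frac{\epsilon+\sqrt t\,z}{\sqrt{1+t}},\qquad z'=\frac{\sqrt t\,\epsilon-z}{\sqrt{1+t}} .
$$

The map $(\epsilon,z)\mapsto(\epsilon',z')$ is a measure-preserving involution.

Replacing $\epsilon$ by $\epsilon'$ adds $-2\langle\ell,\mu\rangle$ to the loss, up to a constant. Here $\ell=\epsilon'-\epsilon$ has $\|\ell\|_*=O_p(1)$. By Proposition 4.1(b), valley $\alpha$ continues to a local minimizer at distance $O_p(1)$. Its value of $2\langle\epsilon,\mu\rangle-\|\mu\|^2$ changes by

$$
2\langle\ell,\mu_\alpha\rangle+\langle\ell,H_\alpha^{-1}\Pi_{T_\alpha}\ell\rangle+o_p(1)=2\sqrt t\,\langle z,\mu_\alpha\rangle-tD_r+t\operatorname{tr}H_\alpha^{-1}+o_p(1).
$$

Likewise $\|\mu_0\|^2$ changes by $2\sqrt t\langle z,\mu_0\rangle+o_p(1)$. So $x_\alpha$ changes by

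$$
\zeta_\alpha-\theta/2+o_p(1),\qquad\zeta_\alpha=\langle z,\mu_\alpha-\mu_0\rangle/E_\star .
$$

By Proposition 4.1(d), given $(X,\epsilon)$ the $\zeta_\alpha$ are asymptotically independent standard normals.

The same statement holds in reverse, with variables $\zeta'$ built from $z'$. Consequently the two maxima differ by $O_p(1)$, and continuation preserves bounded gaps in both directions. The two continuations are mutually inverse, since valleys are $c'\sqrt d$ apart.

Translate so that $x_1=0$, and pass to a subsequential limit, discarding points that tend to $-\infty$. We obtain two locally finite configurations $x,x'$ with the same law of spacings, matched so that

$$
x'_\alpha=x_\alpha+\zeta_\alpha-\theta/2,\qquad x_\alpha=x'_\alpha+\zeta'_\alpha-\theta/2 .
$$

The $\zeta_\alpha$ are independent standard normals given $x$. The $\zeta'_\alpha$, listed in the order of $x'$, are independent standard normals given the spacings $\mathbf s$ of $x'$. Adding the two equations gives $\zeta_\alpha=\theta-\zeta'_\alpha$.

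Suppose inductively that there are at least $j$ points almost surely. Set $s_j=\infty$ if there is no further point. For $b>0$ and a set $A$ of $j$ labels, the Gaussian shift formula reads

$$
\mathbb E\,\Psi(x,\zeta-b\mathbf 1_A)=\mathbb E\,\Psi(x,\zeta)\,e^{-b\sum_A\zeta_\alpha-jb^2/2}.
$$

Take $\Psi=F(\mathbf s)\mathbf 1\{A\text{ labels the top }j\text{ points of }x'\}$ with $F$ bounded, and sum over $A$. This gives

$$
\mathbb E[F(\mathbf s-be_j);\ s_j>b]=\mathbb E\Big[F(\mathbf s)\,e^{-j\theta b+b\sum_{\text{top }j}\zeta'_\alpha-jb^2/2}\Big]=e^{-j\theta b}\,\mathbb EF(\mathbf s).
$$

Hence $s_j$ is exponential with rate $j\theta$ and independent of all other spacings. In particular it is finite, which continues the induction. Every subsequential limit has this law. ∎

### A.7 Proof of Theorem 3.1

Let $E_j=\hat B_r^{(-j)}-B^*$, and let $(X_{F_j},\epsilon_{F_j})$ be the data of fold $j$. They are independent of $E_j$, and

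$$
n\,\mathrm{CV}_K(r)-\|\epsilon\|^2=\sum_j\|X_{F_j}E_j\|^2-2\sum_j\langle\epsilon_{F_j},X_{F_j}E_j\rangle .
$$

By (4), the event $\|E_j\|^2\le Cd/n$ fails with probability at most $Ce^{-cd}$. As $K\le d$, we may restrict the $j$-th term to this event.

Each cross term then has mean absolute value at most $C\sqrt{d/K}$, so their sum is $O_p(\sqrt{Kd})=o_p(d)$. Each $\|X_{F_j}E_j\|^2$ is $\|E_j\|^2$ times an independent $\chi^2_{n/K}$ variable, and $n/K\to\infty$. By Proposition 3.1 at sample size $n(1-1/K)$ and bounded convergence, it equals $D_r/(K-1)+o(d/K)$ in $L^1$. Sum over $j$ and subtract the training error. ∎

### A.8 Proof of Theorem 3.2

Steps 1 and 2 assume only that $\eta=d/K$ is bounded. They are used again in Section A.9.

*Step 1: folds independent of the loss.* Multiply $(X,\epsilon)$ by an independent Haar orthogonal matrix. This preserves the law of the data and leaves the full training loss unchanged as a function of $B$. We may therefore write the loss on fold $j$ as $\|P_j(\epsilon-\mu)\|^2$. Here $P_1,\dots,P_K$ are uniformly random, mutually orthogonal projections of rank $n/K$, independent of the data.

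Put $\psi=\epsilon-\hat\mu$. For $u\in\mathcal A-\hat\mu$, let

$$
\Phi(u)=\|\psi-u\|^2-\|\psi\|^2\ge0,\qquad\Delta_j(u)=\|P_j(\psi-u)\|^2-\|P_j\psi\|^2 .
$$

The refit $u_j$ minimizes $\Phi-\Delta_j$. Therefore

$$
\Delta_j(u_j)\ge\Phi(u_j)\ge0,\qquad2\,\mathrm{df}_K(r)=\sum_j\Delta_j(u_j). \tag{13}
$$

Write $P_j\psi=\beta_j\psi-\ell_j$, where $\ell_j=\|\psi\|\sqrt{\beta_j(1-\beta_j)}\,\vartheta_j$. The $\beta_j$ are Beta variables with sum one. The vector $\vartheta_j$ is uniform on the unit sphere of $\psi^\perp$ and independent of $\beta_j$. Expanding gives

$$
\Delta_j(u)=\beta_j\Phi(u)+2\langle\ell_j,u\rangle+\|P_ju\|^2-\beta_j\|u\|^2 . \tag{14}
$$

Condition on data satisfying (4), (5), Proposition 4.1, and $w(S_\gamma)\le C\sqrt{\gamma d}$ for $\gamma\ge1$. For large $C$ this event has probability as close to one as we wish. On it, $\|\psi\|^2=n(1+o(1))$.

Let $S\ni0$ have width $w$ and radius $\varrho$, so that $\varrho\le Cw$. The random projection bound (Vershynin, 2018, Theorem 7.7.1) and concentration on the sphere and the Grassmannian give, for $s\ge1$ and with probability $1-Ce^{-cs^2}$,

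$$
\sup_S\|P_ju\|\le C\,\frac{w+(\sqrt{n/K}+s)\varrho}{\sqrt n},\qquad\sup_S\langle\ell_j,u\rangle\le\frac{Cs^2w}{\sqrt K}. \tag{15}
$$

In particular $\mathbb E\|\ell_j\|_*^4\le C\eta^2$. Taking $s=n^{1/4}$ shows that, with high probability and simultaneously for all $j$,

$$
\beta_j=o(1),\qquad\|P_ju\|=o(\|u\|)\ \text{ on }X\mathcal C .
$$

All expectations below are restricted to this event.

*Step 2: refits with large excess loss.* Fix $\gamma_0>0$. For $\gamma\ge\gamma_0$, let $Y_\gamma=\sup_{S_\gamma}(2\langle\ell_j,u\rangle+\|P_ju\|^2)$. By (4), the squared radius of $S_\gamma$ is at most $C(d+\gamma)$.

If $\gamma\ge d$, the quadratic term in $Y_\gamma$ is $o(\gamma)$. If $\gamma\le d$, (15) bounds it by $o(\gamma)+Cs^2\eta$. In both cases the linear term is at most $Cs^2\sqrt{\gamma\eta}$. Thus

$$
\mathbb E(Y_\gamma-\gamma/8)_+^4\le C\gamma^2\eta^2, \tag{16}
$$

where $C$ does not depend on $\gamma_0$ once $\gamma_0\ge1$.

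If $\Phi(u_j)\le\gamma$, then (13) and (14) give $\Delta_j(u_j)\le2Y_\gamma$. If also $\Phi(u_j)>\gamma/2$, then $Y_\gamma>\gamma/4$, so $\Delta_j(u_j)\le C(Y_\gamma-\gamma/8)_+^4/\gamma^3$. Summing over $\gamma=2\gamma_0,4\gamma_0,\dots$ yields

$$
\mathbb E[\Delta_j(u_j);\ \Phi(u_j)>\gamma_0]\le C\eta^2/\gamma_0,\qquad\mathbb P(\Phi(u_j)>\gamma_0)\le C\eta^2/\gamma_0^2 . \tag{17}
$$

*Step 3: many folds.* Now let $\eta\to0$, and take $\gamma_0$ small. By Lemma 4.4 and Markov's inequality, $S_{\gamma_0}$ has radius less than $c'\sqrt d$, except on data of probability $C\sqrt{\gamma_0}+o(1)$. Exclude those data. Whenever $\Phi(u_j)\le\gamma_0$, we then have $u_j=\iota(x_j)-\hat\mu$ in the chart at $\hat\mu$, with $\|x_j\|\le C$.

Let $Q_j=\langle\ell_j,H^{-1}\Pi_T\ell_j\rangle$, which is at most $C\|\ell_j\|_*^2$. If $\|\ell_j\|_*\le1$, then (14) and Proposition 4.1(b) give, for bounded $x$,

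$$
(\Phi-\Delta_j)(\iota(x)-\hat\mu)=\langle x,Hx\rangle-2\langle\ell_j,x\rangle+o(\|x\|^2).
$$

Comparing $x_j$ with $0$ and with $H^{-1}\Pi_T\ell_j$ shows that $x_j=H^{-1}\Pi_T\ell_j+o(\|\ell_j\|_*)$. Hence $\Delta_j(u_j)=2Q_j+o(\|\ell_j\|_*^2)$.

If $\|\ell_j\|_*>1$ and $\Phi(u_j)\le\gamma_0$, both $\Delta_j(u_j)$ and $Q_j$ are at most $C\|\ell_j\|_*^4$. The case $\Phi(u_j)>\gamma_0$ is covered by (17) and Cauchy–Schwarz. Altogether $\mathbb E|\Delta_j(u_j)-2Q_j|=o(\eta)$, and so

$$
\mathrm{df}_K(r)=\sum_jQ_j+o_p(d).
$$

The first two moments of a quadratic form on the sphere give

$$
Q_j=\frac{\|\psi\|^2}n\,\beta_j(1-\beta_j)\big(\operatorname{tr}H^{-1}+e_j\big),\qquad\mathbb Ee_j^2\le Cd, \tag{18}
$$

with $e_j$ independent of $\beta_j$. Since $\sum\beta_j=1$ and $\max\beta_j=o(1)$, we get $\sum_jQ_j=\operatorname{tr}H^{-1}+o_p(d)$. The excluded data have arbitrarily small probability, so Proposition 4.1(b) finishes the proof. ∎

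### A.9 Proof of Theorem 3.3

Keep the notation of Section A.8. Now $K\asymp d$, so $n/K\to\infty$ and $K\beta_j\to1$ in probability. Let $k=1$, and put $D^\circ=D_r-\lambda E_\star$ and $\gamma_\alpha=L(\mu_\alpha)-L(\mu_1)$.

The spacings of $\xi$ are independent exponentials with rates $1,2,\dots$. By Theorem 4.1, therefore, $(\theta\gamma_\alpha)_\alpha\Rightarrow(\xi_1-\xi_\alpha)_\alpha$.

Define $\zeta_{j\alpha}$ by $2\langle\ell_j,\mu_\alpha-\mu_0\rangle=s\zeta_{j\alpha}$, where $s=2E_\star/\sqrt K\to\nu/\theta$. For any fixed number of folds, the $\vartheta_j$ have a jointly rotation-invariant law on $\psi^\perp$, and their mutual inner products tend to zero. The component of $\mu_\alpha-\mu_0$ along $\psi$ is $O(d/\sqrt n)=o(\sqrt d)$. By Proposition 4.1(d), given the data, any fixed number of the $\zeta_{j\alpha}$ are asymptotically independent standard normals.

By (17) and Proposition 4.1(c), the refit $u_j$ lies in the chart of a valley $\alpha_j$. Both $\alpha_j$ and the chart coordinate of $u_j$ are tight.

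For fixed $\alpha$ and bounded $x$, put $u=\iota_\alpha(x)-\hat\mu$. Both $\|P_ju\|^2$ and $\beta_j\|u\|^2$ equal $\|\mu_\alpha-\mu_1\|^2/K+o_p(1)$, uniformly in $x$. So (14) gives

$$
(\Phi-\Delta_j)(u)=\gamma_\alpha-s(\zeta_{j\alpha}-\zeta_{j1})+\langle x,H_\alpha x\rangle-2\langle\ell_j,x\rangle+o_p(1).
$$

By (18), the minimum of the last two terms over $x$ is $-D^\circ/K+o_p(1)$ in every valley. Thus $\alpha_j$ asymptotically maximizes $s\zeta_{j\alpha}-\gamma_\alpha$, and

$$
\Delta_j(u_j)=s(\zeta_{j\alpha_j}-\zeta_{j1})+2D^\circ/K+o_p(1).
$$

For any fixed number of folds, the variables $\zeta_{j\alpha_j}-\zeta_{j1}$ converge jointly to copies of $\zeta_{\alpha^*}-\zeta_1$ that are independent given $\xi$. The folds are exchangeable, so their empirical distribution converges in law to this conditional distribution (Kallenberg, 2005, Chapter 3).

On data events of probability arbitrarily close to one, (16) and (17) make the $\Delta_j(u_j)$ uniformly integrable. The empirical means therefore converge as well:

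$$
\frac{\sum_j\Delta_j(u_j)-2D^\circ}{Ks}\Longrightarrow\mathbb E[\zeta_{\alpha^*}\mid\xi]=\nu\Theta_\nu .
$$

Since $Ks=(1+o(1))\,2\lambda E_\star/\nu$, identity (13) gives the stated limit. For $k=0$ there is a single valley, and the same argument gives $\mathrm{df}_K(R)=D_R+o_p(d)$.

It remains to check the properties of $\Theta_\nu$. The points $(\xi_\alpha+\nu\zeta_\alpha,\zeta_\alpha)$ form a Poisson process with intensity proportional to $e^{-x}e^{-(\zeta-\nu)^2/2}$. Hence $\zeta_{\alpha^*}\sim N(\nu,1)$ and $\mathbb E\Theta_\nu=1$. Since $\zeta_{\alpha^*}\ge\zeta_1$, we have $\Theta_\nu\ge0$.

As the first spacing of $\xi$ grows with the others fixed, $\zeta_{\alpha^*}-\zeta_1$ decreases to zero, and so does $\Theta_\nu$. That spacing is unbounded and independent of the others. Hence zero lies in the support of $\Theta_\nu$. ∎

### A.10 Proofs of Corollaries 3.1 and 3.2

If $r<R$, a matricization shows that $\operatorname{dist}(B^*,\mathcal K_r)\ge cw_{\min}\gg\sqrt{d/n}$. By (4), $(n\,\mathrm{Train}(r)-\|\epsilon\|^2)/d\to\infty$ in probability. The inequality $\mathrm{CV}_K\ge\mathrm{Train}$ in (13) holds at every rank, so these ranks are not selected.

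For $r=R+k$, Proposition 3.1 and Theorems 3.1 and 3.2 give

$$
n\,\mathrm{CV}_K(r)-\|\epsilon\|^2=o_p(d)+\begin{cases}\frac K{K-1}(Rd+kE_\star^2),&K/d\to0,\\[2pt] Rd+kE_\star(E_\star-2\lambda),&K/d\to\infty.\end{cases}
$$

This proves parts 1 and 2 of Corollary 3.1. Note that $E_\star/\lambda=1+\sum_m\tau_m$.

If $M=3$ and $\sum\tau_m\le1$ in the limit, concavity gives $\sum\varphi(\tau_m)\le3\varphi(1/3)=\frac43\log4-1<1$. This contradicts (1).

In the cubical case $\varphi(\tau)=1/M$. So $M\tau<1$ exactly when $M\varphi(1/M)>1$, that is, when

$$
(1+1/M)\log(M+1)>2 .
$$

The left side increases with $M$ and equals $\frac54\log5>2.01$ at $M=4$.

Finally, suppose Corollary 3.2 fails for a sequence of ratios $\alpha_i\to\infty$. For each $i$, choose a violating problem with $d$ so large that, along the chosen sequence, Assumption 3.1 holds and $\sqrt n=o(d)$. Then $\|\epsilon\|^2-n=o_p(d)$. Proposition 3.1 and Theorem 3.2 give

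$$
n\big(\mathrm{Test}(r)-\mathrm{CV}_n(r)\big)=2k\lambda E_\star+o_p(d),
$$

which is a contradiction. ∎
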